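# Optimal Factoring Is Hard to Approximate Even When Inference Is Cheap

Claude

*Autonomous unpublished manuscript*

## Abstract

Bloemeke and Valtorta proved that the Optimal Factoring Problem (OFP) is NP-complete. Their proof leaves open the case that matters for inference, in which the optimal cost is small enough to pay. We show that OFP is strongly NP-complete and strongly NP-hard to approximate within any constant. For every constant $\rho\ge 3$, it is NP-hard to tell whether a Bayesian network with $N$ binary nodes, each with at most two parents, can be factored at cost below $3N$ or needs cost above $\rho N$. We then allow time quasi-polynomial in the optimal cost. In that time we achieve a polylogarithmic ratio, and we show that a logarithmic loss is unavoidable unless NP has quasi-polynomial algorithms. These lower bounds also hold when the moral graph is already triangulated. For such networks we show, under the randomized Almost-Exponential Time Hypothesis, that the ratio $O(N)$ obtained from a junction tree cannot be improved to $N^{1-\varepsilon}$ in polynomial time.

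## 1 Overview

Li and D'Ambrosio [LD94] introduced OFP as the problem of multiplying the tables of a Bayesian network in the cheapest order. Bloemeke and Valtorta [BV98] proved its decision version NP-complete, even for binary variables. Their reduction rests on the hardness of treewidth [ACP87].

Related results appear in the literature on tensor contraction. Lam, Sadayappan and Wenger [LSW97] proved NP-completeness of operation minimization, and Xu et al. [XZL+23] proved NP-hardness on trees. Both use instances of very large cost. The strongest inapproximability we know of follows from Bonnet's theorem that treewidth is NP-hard to approximate within any constant [Bon26]. After duplicating variables, it rules out finding an order whose cost is bounded by a fixed power of the optimum.

None of these results applies when the optimal cost $c$ is polynomial, and treewidth is unlikely to help there. Such a network has treewidth below $\log c$, so its treewidth can be computed in quasi-polynomial time [ACP87].

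We use a different source of hardness: the order of the multiplications inside a single clique. Sections 2 and 3 prepare the tools, and Section 4 states the results. Sections 5 and 6 prove that every constant gap is NP-hard already at linear cost. Sections 7 to 9 give a polylogarithmic approximation for all binary networks. Section 10 determines the exponent of the best polynomial-time ratio on triangulated networks.

Logarithms have base 2. *Quasi-polynomial in $x$* means $2^{(\log x)^{O(1)}}$, and QP is the corresponding deterministic time class.

## 2 Factor Trees

All variables are binary. An instance is a list $S_1,\dots,S_m$ of sets of variables, with $m\ge2$, and a target set $T$. Combining two sets $A$ and $B$ costs $2^{|A\cup B|}$. They are replaced by the set of those variables of $A\cup B$ that belong to $T$ or to another remaining set.

An order of combination is a rooted binary tree with leaves $S_1,\dots,S_m$, called a *factor tree*. Let $W(x)$ be the union of the two operands at an internal node $x$. The tree costs $\sum_x2^{|W(x)|}$, and OPT is the least cost of a tree. By the combination rule, $v\in W(x)$ exactly when at least one of the following holds:

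- $x$ lies on a path between two leaves containing $v$;
- $v\in T$ and $v$ occurs below $x$;
- a child of $x$ is a leaf containing $v$.

A Bayesian network with $N$ nodes gives $N$ sets, each consisting of a node and its parents. Its *moral graph* joins the variables that share a set. A variable outside $T$ is *private* if it belongs to only one set. In a network each set has at most one private variable, so deleting the private variables lowers the cost of any tree by a factor of at most 4.

The next lemma is standard; compare [MS08].

**Lemma 1 (Cost and Width)** *Let $T=\emptyset$ and let the moral graph have treewidth $w$. Then $\mathrm{OPT}\ge2^{w+1}$, and a tree decomposition of width $w$ yields a factor tree of cost at most $4N2^{w+1}$.*

The sets $W(x)$ of any factor tree form a tree decomposition, which proves the first claim. For the second, delete the private variables and assign each set to a bag containing it. Working upward, combine at each bag its own sets and the results from its children. Each of the $N-1$ combinations takes place inside a bag. □

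In a *product instance* every variable is a target, so nothing is summed out. It is convenient to describe such an instance by complements. Let $S_i=X\setminus R_i$ with $|X|=n$, and let $R(x)$ be the intersection of the sets $R_i$ at the leaves below $x$. The optimal cost is $2^n\nu$, where

$$\nu=\min_{\text{trees}}\ \sum_{x\text{ internal}}2^{-|R(x)|}.$$

We call $2^{-|R(x)|}$ the *weight* of the combination at $x$. Charging each leaf to its parent gives

$$\sum_i2^{-|R_i|}\le2\nu. \tag{1}$$

A *$t$-cover* is a family of $t$-element subsets of $X$ such that each $R_i$ contains a member of the family. Let $\mathrm{cov}_t$ be the least size of a $t$-cover.

**Lemma 2 (Cover Bound)** *If every $R_i$ has at least $d$ elements, then $\nu\ge\sum_{t=1}^d2^{-t}(\mathrm{cov}_t-1)$.*

Fix a tree, and let $I_t$ count its internal nodes with $|R(x)|<t$. Its total weight is $\sum_{t\ge1}2^{-t}I_t$. The nodes counted by $I_t$ are closed under taking ancestors, so removing them leaves $I_t+1$ subtrees. For $t\le d$, the sets $R_i$ in each subtree have $t$ common elements. Hence $\mathrm{cov}_t\le I_t+1$. □

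We turn a product instance into a network in two ways. In both, the variables of $X$ have no parents, and each pair of them is given a new common child.

- In the *chain network*, each $S_i=\{x_1,\dots,x_k\}$ is given a new chain $u_1\to\dots\to u_k$, with arcs $x_j\to u_j$. Every node has at most two parents.
- In the *chordal network*, each $S_i$ is given one new node with parent set $S_i$. The moral graph consists of the clique $X$ and an independent set, so it is chordal.

These networks have at most $n^2+mn$ and $n^2+m$ nodes, respectively.

**Lemma 3 (Networks from Products)** *Suppose $2\le|S_i|\le n-2$ for all $i$. With $T=\emptyset$, both networks satisfy*

$$2^{n-1}\nu\le\mathrm{OPT}\le2^n(17\nu+2n^2).$$

*Adding $p$ isolated nodes preserves the lower bound and adds at most $2p$ to the upper bound.*

For the upper bound in the chain network, first combine the tables of each chain in order. Bringing in the $j$th table costs at most $2^{j+2}$, so chain $i$ costs at most $8\cdot2^{|S_i|}$ and leaves a subset of $S_i$. By (1), the chains cost at most $16\cdot2^n\nu$ together. Next follow an optimal tree for the product instance, at cost at most $2^n\nu$. In the chordal network we follow that tree directly, at cost at most $4\cdot2^n\nu$.

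In either case at most $n^2$ tables remain, and each can be absorbed at cost at most $2^{n+1}$. After that, each isolated node costs 2.

For the lower bound, fix a factor tree. For each $v\in X$, consider the subtree spanned by the leaves containing $v$. Any two of these subtrees meet, at the table of the corresponding common child. By the Helly property of subtrees, they all contain a node $z$. This node is internal, since no table contains all of $X$.

Reroot the tree at $z$, keeping the sets $W(y)$ unchanged. Every node now has at most three children. Let $U(y)$ be the set of variables of $X$ occurring below $y$. For internal $y$ we have $U(y)\subseteq W(y)$, because the path from a leaf containing $v$ to $z$ stays in the subtree of $v$.

In the chain network, place $S_i$ at the lowest common ancestor of the tables of chain $i$. Two consecutive tables of the chain lie below different children of this node, so its set $W$ contains a node of that chain. In the chordal network, place $S_i$ at its own leaf. In both cases, if $j(y)$ sets are placed at an internal node $y$, then

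$$|W(y)|\ge|U(y)|+j(y).$$

Now combine the sets $S_i$ upward along the rerooted tree. At $y$ this takes at most $j(y)+2\le2^{j(y)+1}$ combinations, each of cost at most $2^{|U(y)|}$. Thus $2^n\nu\le2\sum_y2^{|W(y)|}$. Isolated nodes do not affect this argument. □

## 3 Label Cover and Set Cover

We use two known results.

**Fact 1 (Label Cover [ALM+98, Raz98, Fei98])** *Given a 3-CNF formula $\varphi$ and an integer $g\ge2$, one can construct in time $|\varphi|^{O(\log g)}$ a regular bipartite graph with $M\ge|\varphi|$ vertices and edge set $E$, an alphabet $\Sigma$ of size $\sigma=g^{O(1)}$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$, with the following property. Say that a labeling $(a_v)$ satisfies $e=uw$, where $u$ is on side 1 and $w$ on side 2, if $\pi_e(a_u)=a_w$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies less than a fraction $1/(8g^2)$ of them.*

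The usual statement gives a biregular graph. Replacing each vertex by as many twins as there are vertices on the other side makes it regular and preserves the value.

**Fact 2 (Small Sample Spaces [AGHP92])** *For positive integers $L,t$, one can construct in time polynomial in $L2^t$ a list of at most $16L^24^t$ strings in $\{0,1\}^L$ with the following property. Any assignment to $j\le t$ coordinates is matched by a fraction between $2^{-j-1}$ and $2^{1-j}$ of the list.*

This is the powering construction of [AGHP92] with bias at most $2^{-t-1}$.

The following set cover instance is that of Lund and Yannakakis [LY94], with universal sets as in [NSS95]. Take $Z\subseteq\{0,1\}^\Sigma$ from Fact 2 with $t=4g$. The *elements* are the members of $\mathcal E=E\times Z$. An element $(e,z)$ with $e=uw$ is *covered* by the vertex–label pairs $(u,a)$ with $z_{\pi_e(a)}=0$ and the pairs $(w,b)$ with $z_b=1$. For every $a$, one of $(u,a)$ and $(w,\pi_e(a))$ covers it. Let $\tau$ be the least number of pairs that cover $\mathcal E$.

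**Lemma 4 (Set Cover Gap)** *If $\varphi$ is satisfiable, then $\tau\le M$. Otherwise $\tau>gM$.*

A labeling that satisfies all edges gives a cover of size $M$.

Conversely, take a cover of size at most $gM$, and let $\Lambda_v$ be the set of labels it uses at $v$. By regularity and Markov's inequality, at least half of the edges $e=uw$ have $|\Lambda_u|+|\Lambda_w|\le4g$. For such an edge, $\pi_e(\Lambda_u)$ meets $\Lambda_w$. Otherwise some $z\in Z$ would equal 1 on the first set and 0 on the second, leaving $(e,z)$ uncovered. Labels chosen at random from the sets $\Lambda_v$ therefore satisfy each such edge with probability at least $1/(4g^2)$. By Fact 1, $\varphi$ is satisfiable. □

## 4 Optimal Factoring Problem

**Definition 1 (OFP)** *Given an instance, OFP asks for a factor tree of least cost. OFP($c$) asks whether $\mathrm{OPT}<c$. An algorithm has ratio $\rho$ if it returns a tree of cost at most $\rho\cdot\mathrm{OPT}$.*

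**Theorem 1 (Hardness at Linear Cost)** *For every constant $\rho\ge3$, given a binary Bayesian network with $N$ nodes and $T=\emptyset$, it is NP-hard to distinguish*

$$\mathrm{OPT}<3N\qquad\text{from}\qquad\mathrm{OPT}>\rho N.$$

*This holds for networks with at most two parents per node, and also for networks with a chordal moral graph.*

In particular, OFP($c$) is NP-complete with $c$ written in unary. Unless P = NP, no constant ratio is possible even in time polynomial in OPT.

**Theorem 2 (Approximation in Time Quasi-Polynomial in the Cost)** *Consider algorithms for binary Bayesian networks that run in time quasi-polynomial in* OPT.

1. *There is such an algorithm with ratio $O(\log\mathrm{OPT}\cdot\log^2N)$, for every network and target set.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{QP}$, none has ratio $o(\log N)$. This holds for each class of networks in Theorem 1, even when $\log\mathrm{OPT}=(\log N)^{O(1)}$.*

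Since $N-1\le\mathrm{OPT}$, the best ratio in this amount of time is $(\log\mathrm{OPT})^{\Theta(1)}$ unless $\mathrm{NP}\subseteq\mathrm{QP}$.

The last theorem uses the randomized form of Manurangsi's Almost-Exponential Time Hypothesis (Almost-ETH) [Man26]. It states that, for every $\gamma>0$, no bounded-error algorithm decides 3SAT on $v$ variables in time $O(2^{v^{1-\gamma}})$.

**Theorem 3 (Triangulated Networks)** *Assume randomized Almost-ETH, and fix $0<\varepsilon<1$. No polynomial-time algorithm has ratio $N^{1-\varepsilon}$ on binary networks with a chordal moral graph and $T=\emptyset$. None has ratio $m^{1-\varepsilon}$ on product instances.*

Both exponents are optimal. A clique tree gives ratio $4N$ by Lemma 1. In a product instance every tree has ratio at most $m-1$, because the last combination is the most expensive one and its cost is the same in all trees.

## 5 Reduction

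We encode the set cover instance in a product instance with few variables. Each vertex–label pair receives a long codeword, so that sets $R_i$ with a large intersection must come from elements covered by one pair.

This alone is not enough, because Lemma 2 discounts intersections of size $t$ by $2^{-t}$. We therefore copy each element many times and attach almost independent bits to its symbols. This multiplies the size of a $t$-cover by about $2^t$ and cancels the discount.

- Let $\lambda\ge22$ be the least integer with $2^\lambda\ge\max(|\mathcal E|,M,\sigma)$. Set $\ell=10\lambda$ and $Q=60\sigma$.
- Give each vertex $v$ a word $f(v)\in[Q]^{\Sigma\times[\ell]}$, so that the words of distinct vertices agree in fewer than $\lambda$ places.
- Let $\Pi=\{1,2\}\times\Sigma\times[\ell]$ be the set of *positions*. Take $Y\subseteq\{0,1\}^\Pi$ from Fact 2 with $t=3\lambda$.
- Let $X=\Pi\times[Q]\times\{0,1\}$, so that $n=2400\sigma^2\lambda$.
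- For a vertex $v$ on side $i$, a label $a$ and $y\in Y$, put
$$A(v,a,y)=\{((i,a,j),\,f(v)_{a,j},\,y_{i,a,j}) : j\in[\ell]\}.$$
- For each $\xi\in\mathcal E$ and $y\in Y$, create the set $X\setminus R(\xi,y)$, where
$$R(\xi,y)=\bigcup_{(v,a)\text{ covers }\xi}A(v,a,y).$$

The words $f(v)$ can be chosen greedily, as in the Gilbert–Varshamov bound. Each chosen word excludes a fraction at most

$$\binom{\sigma\ell}{\lambda}Q^{-\lambda}\le(e/6)^\lambda<2^{-\lambda}$$

of all words, and $M\le2^\lambda$. The search, and with it the whole construction, takes time $2^{O(n)}$.

Since $6400\lambda^2\le2^\lambda$, we have $|Y|\le6400\sigma^2\lambda^22^{6\lambda}\le2^{9\lambda}$. The number of sets is therefore

$$m=|\mathcal E||Y|\le2^\ell. \tag{2}$$

Each $R(\xi,y)$ has at least $\ell$ variables and at most one variable at each position. In particular, Lemma 3 applies.

## 6 Proof of Theorem 1

**Lemma 5 (Trees from Covers)** $\nu\le11\lambda\tau$.

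Fix a cover of size $\tau$. For each $(\xi,y)$, choose a pair $(v,a)$ of this cover that covers $\xi$. The *key* of $(\xi,y)$ consists of $(v,a)$ and the bits $y_{i,a,1},\dots,y_{i,a,\ell}$, where $i$ is the side of $v$. If several keys share the pair and the first $t$ bits, the corresponding sets $R(\xi,y)$ have at least $t$ common variables.

First combine the sets with equal keys. By (2), this has total weight at most 1.

Then, for $t=\ell-1,\dots,0$, combine the groups that share the pair and the first $t$ bits. Round $t$ has at most $\tau2^t$ combinations, each of weight at most $2^{-t}$.

At most $\tau-1$ combinations remain, each of weight at most 1. The total is at most $(\ell+1)\tau\le11\lambda\tau$. □

**Lemma 6 (Decoding)** *Let $P$ be a subset of some $R(\xi,y)$ with $|P|\ge2\lambda$. There is a single vertex–label pair that covers every element $\xi'$ for which $P\subseteq R(\xi',y')$ holds for some $y'$.*

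Choose a side $i$ on which $P$ has at least $\lambda$ variables. They have distinct positions. Let $(i,a,j)$ be one of these positions.

Suppose $P\subseteq R(\xi',y')$, and let $v$ be the endpoint on side $i$ of the edge of $\xi'$. Then $P$ prescribes $f(v)$ in at least $\lambda$ places, so $v$ is determined by $P$. Moreover, $R(\xi',y')$ has a variable at position $(i,a,j)$ only if $(v,a)$ covers $\xi'$. □

**Lemma 7 (Covers from Trees)** $\nu\ge\lambda\tau/2$.

Fix $t$ with $2\lambda\le t\le3\lambda$, and take a smallest $t$-cover. Each member lies in some $R(\xi,y)$, so it prescribes bits at $t$ distinct positions. Call it *compatible* with $y\in Y$ if $y$ has those bits. By Fact 2, it is compatible with a fraction at most $2^{1-t}$ of $Y$.

Fix $y$. For every $\xi$, the set $R(\xi,y)$ contains a member of the $t$-cover, and that member is compatible with $y$. The pairs that Lemma 6 assigns to the compatible members therefore cover $\mathcal E$. So at least $\tau$ members are compatible with $y$.

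Averaging over $y$ gives $\mathrm{cov}_t\ge\tau2^{t-1}$. By Lemma 2,

$$\nu\ge\sum_{t=2\lambda}^{3\lambda}2^{-t}(\tau2^{t-1}-1)\ge\frac{(\lambda+1)\tau}{2}-2^{1-2\lambda}\ge\frac{\lambda\tau}{2}.$$

□

We now take $g$ to be either a constant or $\lceil\log^2|\varphi|\rceil$. In both cases

$$\lambda=O(g+\log|\varphi|\log g),$$

and $n$ is polylogarithmic in $|\varphi|$. For large formulas we thus have $2n^2\le13\lambda M$. Build either network of Lemma 3, and set $c=200\lambda M2^n$. Lemmas 3, 4, 5 and 7 give

$$\begin{aligned}
\varphi\text{ satisfiable}&\ \Longrightarrow\ \mathrm{OPT}\le2^n(187\lambda M+2n^2)\le c,\\
\varphi\text{ unsatisfiable}&\ \Longrightarrow\ \mathrm{OPT}>2^{n-2}\lambda gM=gc/800.
\end{aligned}\tag{3}$$

For Theorem 1, take $g=\lceil800\rho\rceil$. Then $\sigma$ is constant and $n=O(\log|\varphi|)$, so both $c$ and the construction time are polynomial in $|\varphi|$. The network has at most $n^2+mn\le2n^22^n\le c$ nodes. Add isolated nodes until it has exactly $N=c$ nodes. By Lemma 3 and (3), the two cases become $\mathrm{OPT}<3N$ and $\mathrm{OPT}>\rho N$. This proves Theorem 1. The padding is used only to pass from polynomial cost to linear cost. □

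For part 2 of Theorem 2, take $g=\lceil\log^2|\varphi|\rceil$ and do not pad. Then $\lambda=O(g)$, so $\log N=O(g)$ by (2), and the gap in (3) is $\Omega(\log N)$. Also $N\ge m\ge|\varphi|/2$. Both the construction time and $\mathrm{OPT}\le2^n(17m+2n^2)$ are quasi-polynomial in $|\varphi|$. An algorithm of ratio $o(\log N)$ would therefore decide 3SAT in quasi-polynomial time. □

## 7 Approximation Algorithm

The algorithm has two levels. A dynamic program in the manner of [ACP87] chooses an order for bucket elimination [Dec99], and a Steiner tree computation orders the multiplications inside each bucket.

**Fact 3 (Directed Steiner Tree [GLL19, GN22])** *Given a digraph with nonnegative arc costs, a root and $k$ terminals, a cheapest arborescence reaching all terminals can be approximated within $O(\log^2k)$ in deterministic quasi-polynomial time.*

**Inner level.** Given a product instance, let $X$ be the union of its sets and let $D=\lceil\log m\rceil$. Form the following digraph.

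- Its nonterminal nodes are the sets $P\subseteq X$ with $|P|\le D$, and its root is $\emptyset$.
- Each arc $P\to P\cup\{v\}$, for $v\notin P$ and $|P|<D$, costs $2^{-|P|-1}$.
- Terminal $i$ is entered at no cost from every $P\subseteq R_i$ of size $\min(D,|R_i|)$.

Apply Fact 3 and discard branches that reach no terminal. Then combine the sets upward along the arborescence, in any order at each node.

**Outer level.** Given a network and a target $T$, delete the private variables. Let $\Gamma$ be the moral graph on the remaining ones. For a nonempty connected set $C$ disjoint from $T$, let $\partial C$ be its set of neighbors outside $C$.

For $v\in C$, the *bucket* of $(C,v)$ is the following list of *items*: the sets $S_i$ with $S_i\cap C=\{v\}$, and the sets $\partial C'$ for the components $C'$ of $C\setminus\{v\}$. Every item contains $v$ and lies in $\partial C\cup\{v\}$. The *final bucket* lists the sets $S_i\subseteq T$ and the sets $\partial C$ for the components $C$ of $\Gamma-T$.

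**Definition 2 (Plan)** *A plan starts from the components of $\Gamma-T$. For each set $C$ it reaches, it chooses some $v\in C$ and continues with the components of $C\setminus\{v\}$. Its value is the sum of the optimal costs of its buckets and the final bucket, each regarded as a product instance. A bucket with one item costs 0. The plan is $K$-bounded if $|\partial C|<K$ for every set it reaches.*

For $K=1,2,\dots$, do the following.

1. List the connected sets $C$ disjoint from $T$ with $|\partial C|<K$. Run the inner level on all their buckets and on the final bucket.
2. Using these bucket costs, find a cheapest $K$-bounded plan, if one exists, by dynamic programming over increasing $|C|$.
3. Join the trees of its buckets into a factor tree. If this tree costs at most $2^K$, restore the private variables and return it.

## 8 Correctness

**Lemma 8 (Product Instances)** *The inner level has ratio $O(\log^2m)$.*

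Take an optimal tree. Its root has $R(x)=\emptyset$, so $\nu\ge1$. From the root downward, choose nested sets $P(x)\subseteq R(x)$ of size $\min(D,|R(x)|)$. The digraph has a path from $P(x)$ to the set chosen at each child of $x$. This path is empty if $|R(x)|\ge D$, and otherwise costs less than $2^{-|R(x)|}$. The Steiner optimum is therefore at most $2\nu$.

Conversely, every terminal $i$ below a node $P$ of the arborescence has $P\subseteq R_i$. A combination made at $P$ thus has weight at most $2^{-|P|}$. Charge the combinations at $P$ to distinct children of $P$. A nonterminal child is charged at most twice the cost of its arc, and terminal $i$ at most $2^{-D}+2^{-|R_i|}$. If $\alpha$ is the ratio in Fact 3, then (1) bounds the total weight by

$$4\alpha\nu+1+2\nu\le(4\alpha+3)\nu.$$

□

**Lemma 9 (Trees from Plans)** *Joining the bucket trees of a plan gives a factor tree whose cost is at most the sum of their costs.*

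Let $v$ be the variable chosen for $C$. A set $S_i$ that meets $C$ either meets it only in $v$, or meets exactly one component of $C\setminus\{v\}$. By induction, the tree built for $C$ has as its leaves exactly the sets that meet $C$.

There are at least two such sets, since no variable is private. The variables of $C$ occur in no other set, so the result of this tree lies in $\partial C$. Every operand is therefore contained in the corresponding operand of its bucket tree. □

Write $\mathrm{OPT}'$ for the optimal cost after the private variables are deleted. Fix a tree attaining it, and let $K^*=\max_x|W(x)|$, so that $K^*\le\log\mathrm{OPT}'$.

**Lemma 10 (Plans from Trees)** *Some $K^*$-bounded plan has value at most $(2K^*+1)\mathrm{OPT}'$.*

For $v\notin T$, let $\mathrm{top}(v)$ be the lowest common ancestor of the leaves containing $v$. For $v\in T$, let it be the root. If $v$ occurs below an internal node $x$, and $x$ is at or below $\mathrm{top}(v)$, then $v\in W(x)$.

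For a connected set $C$, let $\mathrm{top}(C)$ be the lowest common ancestor of the leaves meeting $C$. By connectedness, some $v\in C$ occurs below both children of this node, so $\mathrm{top}(v)=\mathrm{top}(C)$. The plan chooses such a $v$.

Let $C$ be reached by the plan. Each $u\in\partial C$ is a target or was chosen for a superset of $C$. Hence $\mathrm{top}(u)$ is at or above $\mathrm{top}(C)$. Since $u$ occurs below $\mathrm{top}(C)$, we get $\partial C\cup\{v\}\subseteq W(\mathrm{top}(C))$. The plan is therefore $K^*$-bounded.

Place each item $S_i$ at its leaf and each item $\partial C'$ at $\mathrm{top}(C')$. By the preceding observations, an item in the bucket of $(C,v)$ is contained in $W(x)$ for every internal $x$ on the path from its place to $\mathrm{top}(C)$. The same holds for the final bucket, with the root in place of $\mathrm{top}(C)$. Combine the items of each bucket upward along these paths. Each combination made at $x$ costs at most $2^{|W(x)|}$.

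It remains to count these combinations. At $x$, a bucket makes at most one combination of results from the two children, and at most one more for each of its items placed at $x$. The bucket of $(C,v)$ is active at $x$ only if $v\in W(x)$, and each variable is chosen once. So at most $K^*+1$ buckets are active at $x$, counting the final one.

Likewise, the items $\partial C'$ placed at $x$ correspond to distinct chosen variables in $W(x)$, so there are at most $K^*$ of them. At most $2K^*+1$ combinations are made at $x$. □

Each bucket has at most $N$ items, so the inner level has ratio $\beta=O(\log^2N)$. When the algorithm stops, $2^K\ge\mathrm{OPT}'$ and hence $K\ge K^*$. By Lemmas 8 to 10, and after restoring the private variables, the returned tree costs at most

$$4\beta(2K^*+1)\mathrm{OPT}'=O(\log\mathrm{OPT}\cdot\log^2N)\cdot\mathrm{OPT}.$$

## 9 Time Complexity

Each Steiner digraph has $N^{O(\log N)}$ nodes, so the inner level takes time quasi-polynomial in $N$. A connected set $C$ is a component of $\Gamma-\partial C$. Step 1 therefore lists at most $N^{K+1}$ sets, and each has at most $N$ buckets.

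By Lemmas 8 to 10, the algorithm stops at the latest when $2^K\ge\beta(2K^*+1)\mathrm{OPT}'$. Since $N-1\le\mathrm{OPT}$, this happens with $K=O(\log\mathrm{OPT})$. The total time is quasi-polynomial in OPT, which completes the proof of Theorem 2. □

## 10 Proof of Theorem 3

For a graph with $h$ vertices, put $\delta=2^{-(\log h)^{0.9}}$. Call the graph *$k$-sparse* if every $k$ vertices span at most $\delta\binom k2$ edges.

**Fact 4 (Densest Subgraph [Man26, Theorem 1])** *Under Almost-ETH, no polynomial-time algorithm, given $G$ and $k$, distinguishes the case that $G$ has a $k$-clique from the case that $G$ is $k$-sparse.*

The proof of Fact 4 is a deterministic reduction from 3SAT. The randomized hypothesis therefore excludes randomized algorithms as well.

We may assume $k\ge\delta^{-1/2}$, since otherwise a $k$-sparse graph has no edges. We first shrink the clique by sampling. The analysis is a container argument in the style of Kleitman and Winston [KW82].

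**Lemma 11 (Sampling)** *Fix an integer $B\ge1$, and let $s=\Theta(\sqrt{\log h})$ be an integer. Let $H$ be the subgraph obtained by keeping each vertex of $G$ independently with probability $2s/k$. If $G$ has a $k$-clique, then $H$ has an $s$-clique with probability $1-o(1)$. If $G$ is $k$-sparse, then with probability $1-o(1)$ every set of at most $Bs$ vertices of $H$ spans fewer than $s^2/B$ edges.*

The first claim follows from Chernoff's bound. For the second, let $e(U,U')$ count the adjacent ordered pairs in $U\times U'$. Splitting both sets into pieces of size at most $\lfloor k/2\rfloor$ gives

$$e(U,U')\le16\delta\max(|U|,k)\max(|U'|,k). \tag{4}$$

Put

$$r=\delta^{-1/4},\qquad q=1+\lceil\log_rh\rceil,\qquad\kappa_i=kr^{i-1},\qquad\eta=\frac1{4B^2q^2}.$$

Note that $q=O((\log h)^{0.1})$.

Let $F$ be any set of at most $Bs$ vertices of $G$ that spans at least $s^2/B$ edges. We grow sets $U_0,\dots,U_q$ while maintaining $|U_i|\le\kappa_i$. Initially $U_q=V(G)$ and the others are empty. The *level* of a vertex is the least $i$ for which it belongs to $U_i$. Let $F_i$ be the part of $F$ at level $i$.

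Suppose $|F_0|<s/(2B^2)$. Then at least $s^2/(2B)$ edges of $F$ avoid $F_0$, so $e(F_i,F_j)\ge s^2/(2Bq^2)$ for some $i,j\ge1$. Call a vertex of $U_i$ *heavy* if it has more than $4\sqrt\delta\,\kappa_j$ neighbors in $U_j$. By (4), there are at most $4\sqrt\delta\,\kappa_i$ heavy vertices. Take one of two steps.

- If $F_i$ has at least $\eta s$ heavy vertices, add all heavy vertices to $U_{i-1}$.
- Otherwise the heavy vertices contribute less than $s^2/(4Bq^2)$ to $e(F_i,F_j)$. Some vertex of $F_i$ that is not heavy then has at least $\eta s$ neighbors in $F_j$. Add all its neighbors in $U_j$ to $U_{j-1}$.

Repeat until $|F_0|\ge s/(2B^2)$. Each step lowers the sum of the levels in $F$ by at least $\eta s$, so there are at most $J=4B^3q^3$ steps. A step that enlarges $U_a$ adds at most $4\kappa_a/r$ vertices to it. Since $J\le r/4$ for large $h$, the size bounds are maintained.

Given the earlier steps, a step is specified by $i$, $j$ and at most one vertex. The final set $U_0$ therefore belongs to a family of at most $h^{2J}$ sets that does not depend on $F$. Each set in the family has size at most $k/r$.

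Let $a=\lceil s/(2B^2)\rceil$. If $H$ contains such a set $F$, then it contains $a$ vertices of some member of the family. This has probability at most

$$h^{2J}(2s/r)^a\le h^{2J}r^{-a/2}\le h^{2J-a/(2q)}.$$

The bound is $o(1)$, because $J=O((\log h)^{0.3})$ and $a/q=\Omega((\log h)^{0.4})$. □

Fix an integer $C\ge12/\varepsilon$. Let $s$ be the least integer for which $t=\binom s2$ is at least $C\log h$. Obtain $H$ from Lemma 11 with $B=2C^4$, and put

$$m=2^t,\qquad p=2^{-\lceil s/C\rceil},\qquad L=\lceil2p^{-s}\ln m\rceil.$$

Then $m=h^{C+o(1)}$ and $L=m^{2/C+o(1)}$. We build a product instance as follows.

- Let $H^*$ be the disjoint union of $L$ copies of $H$.
- Let $X$ consist of the edges of $H^*$ and two extra variables. Thus $n\le Lh^2+2\le m^{4/C+o(1)}$.
- For each $i\in[m]$, independently select each vertex of $H^*$ with probability $p$. Let $R_i$ be the set of edges with both ends selected.

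If some $R_i$ has fewer than $t$ elements, we answer that $G$ is $k$-sparse. Otherwise the instance meets the hypothesis of Lemma 3.

**Lemma 12 (Polynomial Gap)** *Each of the following holds with probability $1-o(1)$. If $G$ has a $k$-clique, then every $R_i$ has at least $t$ elements and $\nu\le L$. If $G$ is $k$-sparse, then some $R_i$ has fewer than $t$ elements or $\nu\ge m^{1-2/C-o(1)}$.*

Condition on the conclusion of Lemma 11.

In the first case, fix an $s$-clique of $H$. For a given $i$, the probability that none of its $L$ copies is fully selected is $(1-p^s)^L\le m^{-2}$. So with probability at least $1-1/m$, every $R_i$ contains all $t$ edges of some copy. Group the sets by such a copy. The combinations within groups have total weight at most $m2^{-t}=1$, and at most $L-1$ combinations remain.

In the second case, consider any set of at most $Cs$ vertices of $H^*$, divided into parts according to the copies. The parts of size at most $s/C^2$ span at most $s^2/(2C)$ edges together. There are at most $C^3$ larger parts, and each spans fewer than $s^2/(2C^4)$ edges. The set therefore spans fewer than $s^2/C$ edges.

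Let $d=\lceil s^2/C\rceil$, so that $d\le t$. Any $d$ edges have more than $Cs$ endpoints, and so lie in a given $R_i$ with probability at most $p^{Cs}\le m^{-2}$. The probability that some $d$ edges lie in $d+1$ of the sets $R_i$ is at most

$$n^dm^{d+1}m^{-2(d+1)}\le1/m.$$

Outside this event, if every $R_i$ has at least $t$ elements, then $\mathrm{cov}_d\ge m/d$. Lemma 2 gives $\nu\ge2^{-d}(m/d-1)=m^{1-2/C-o(1)}$. □

The chordal network of this instance has $N\le n^2+m\le2m$ nodes. By Lemmas 3 and 12, the following hold with probability $1-o(1)$.

- If $G$ has a $k$-clique, then $\mathrm{OPT}\le2^nm^{8/C+o(1)}$. An algorithm of ratio $N^{1-\varepsilon}$ returns a tree of cost at most $2^nm^{1-4/C+o(1)}$.
- If $G$ is $k$-sparse and we have not already answered, then every tree costs at least $2^nm^{1-2/C-o(1)}$.

Comparing the returned cost with $2^nm^{1-3/C}$ distinguishes the cases in randomized polynomial time, contrary to the randomized form of Fact 4. The same comparison works for ratio $m^{1-\varepsilon}$ on the product instance itself. This proves Theorem 3. □

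## 11 Conclusions

The NP-completeness theorem of [BV98] remains true with a linear cost bound, at most two parents per node, and any constant gap. Jensen and Jensen [JJ94] argued that efficient schemes for belief updating face an optimization problem as hard as triangulation. Our results show that optimal factoring has a further difficulty, which remains when there is nothing to triangulate.

Two questions remain. The first is the exact exponent of the logarithm in Theorem 2. The second is whether a polylogarithmic ratio can be reached in time polynomial in OPT. Our method does not give this, because Directed Steiner Tree has no such polynomial-time approximation in general unless FPT = W[1] [HY26].
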